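\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\smax}{\sigma_{\max}}

\title{A Short Proof of the Concentration Inequality\\ for Block Dense Weighted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leinwand and Pipiras bounded the error of penalized least squares in a dense weighted network with unknown communities, additive node effects and normal errors of unequal variances. We give a short, self-contained proof of their theorem. Each clustering determines a linear space of fitted networks, so its estimation error is affine in the noise. The one exponential moment that is needed is then bounded by the reciprocal of a Jacobian determinant, and Markov's inequality finishes the argument. The estimator, the form of the penalty and the leading constant are unchanged, and the failure probability drops from $3e^{-t}$ to $e^{-t}$. The companion theorem for an unknown variance follows from the same estimate.
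\end{abstract}
\textbf{Keywords:} Weighted Networks; Linear Sociability Model; Penalized Least Squares; Model Selection; Gaussian Change of Variables

\section{Introduction}\label{s:intro}
Suppose that each pair of distinct nodes $u,v$ in a network of size $n$ carries a real weight $A_{uv}$. How well can the systematic part of these weights be separated from the noise? In the Normal linear sociability model (Normal LSM) of \citet{LP},
\begin{equation}\label{e:intro}
A_{uv}=\gamma+\alpha Z_u+\beta Z_v+\sigma\epsilon_{uv},
\end{equation}
where $Z_u$ is the ``sociability'' of node $u$, the errors $\epsilon_{uv}$ are independent $\mathcal N(0,1)$ variables, and the parameters vary with the communities of $u$ and $v$. Neither the communities nor their number $K_*$ is known. The main theorem of that paper concerns a penalized least squares search over all clusterings. For a constant $c\in(0,1)$, it bounds the squared error by $(1-c)^{-1}$ times the penalty at $K_*$, plus a remainder with an exponential tail.

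The original proof adapts an argument of \citet{NRP} for the popularity adjusted block model. It regards each fitted block as a matrix of low rank, introduces projections that depend on the data, and splits the inner product between the noise and the estimation error into several sums. Some of these are bounded by spectral norms of blocks of noise. Controlling those norms takes the random matrix bounds of \citet{BvH}, Gaussian concentration, and the inequality of \citet{HKZ} for quadratic forms. The remaining sums need their own tail bound and union bound.

Our proof leaves the inner product whole. Since (\ref{e:intro}) is additive, the estimation error for a fixed clustering is an affine function of the noise. Now let $g$ be a standard normal vector with density $\phi$, and let $h(x)=Bx+b$ with $I-B$ invertible. Completing the square gives
\begin{equation}\label{e:jacobian}
\E\exp\Big(\langle g,h(g)\rangle-\tfrac12\|h(g)\|^2\Big)=\int\phi\big(x-h(x)\big)\,dx=\frac{1}{|\det(I-B)|}.
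\end{equation}
The bias of a wrong clustering enters only through the translation $b$, so it disappears. The number of fitted parameters enters through the rank of $B$. The proof thus has three ingredients:
\begin{itemize}
\item A clustering into $K$ communities defines a linear space of dimension at most $nK$;
\item The identity (\ref{e:jacobian}) bounds one exponential moment for each clustering;
\item Markov's inequality is summed over the clusterings.
\end{itemize}

Several earlier ideas lie behind this. Penalized selection among linear spaces is the subject of \citet{BM}; see Chapter 2 of \citet{Giraud} for a textbook proof, and \citet{BGH} for an unknown variance. Block models are treated as families of linear spaces in, for example, \citet{BN}. The usual proofs in this setting bound the projected noise and the noise in the direction of the bias separately. One can merge the two by adjoining the true mean to each space and applying the Cauchy--Schwarz inequality. That shortcut, however, calls for a penalty of order $nK/c$, while the coefficient of $nK$ in the theorem does not depend on $c$. Summing exponential moments against weights set by the penalty goes back at least to \citet{BC}. Closest to our argument are Lemma A.1 of \citet{DRXZ} and Sections 3 and 8 of \citet{Bellec}, on aggregation of affine estimators under i.i.d.\ noise. They too keep a negative multiple of a squared distance inside the exponent, and they then expand the exponent into linear and quadratic forms in the noise and estimate the result. The identity (\ref{e:jacobian}) is classical, being the finite-dimensional form of the transformation formula of \citet{CM}. Our contribution is to observe that it supplies the required moment directly, with unequal variances and with constants good enough for the theorem. None of the cited results is used in the proofs below.

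Section \ref{s:model} sets up the model, and Section \ref{s:est} identifies the fitted networks as linear projections. Section \ref{s:conc} proves the main theorem, its version for an unknown variance, and the one lemma they need. Section \ref{s:concl} concludes.

\section{Model formulation}\label{s:model}
Fix $n\ge2$. A network is an element of the space $\mathcal M$ of symmetric $n\times n$ matrices with zero diagonal. This space has dimension $m=n(n-1)/2$, and we give it the Frobenius inner product $\langle M,N\rangle=\sum_{u,v}M_{uv}N_{uv}$ and norm $\|\cdot\|_F$. A clustering $G$ is a partition of the nodes into $K=K(G)$ nonempty communities, numbered $1,\dots,K$. We write $G(u)$ for the community of $u$.

\begin{definition}(Normal LSM.) A network $P$ is \textit{additive over $G$} if, whenever $u\ne v$, $G(u)=i$ and $G(v)=j$,
\begin{equation}\label{e:additive}
P_{uv}=\gamma_{ij}+\alpha_{ij}Z_u^{(j)}+\alpha_{ji}Z_v^{(i)}
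\end{equation}
for some real numbers $\gamma_{ij}=\gamma_{ji}$, $\alpha_{ij}$ and $Z_u^{(j)}$. A \textit{Normal LSM network} is $A=P_*+\Xi$, where $P_*$ is additive over a clustering $G_*$ with $K_*$ communities, and $\Xi\in\mathcal M$ has independent $\mathcal N(0,\sigma_{uv}^2)$ entries above the diagonal, with $0\le\sigma_{uv}\le\smax$.
\end{definition}

The coefficient $\beta$ in (\ref{e:intro}) appears as $\alpha_{ji}$ because edges are undirected. A node may have a different sociability toward each community, and a single value $Z_u$ is a special case. Any transformation of the raw weights is understood to have been applied already. If the sociabilities are random and independent of the errors, we condition on them. The bounds below do not involve their values, so they also hold unconditionally.

\section{Estimation with a given clustering}\label{s:est}
For a clustering $G$, \citet{LP} fit (\ref{e:additive}) by least squares on each pair of communities, ignoring the diagonal and then setting it to zero. Call the resulting network $P_G$. They also center and scale the sociabilities, which fixes the parametrization and does not affect $P_G$.

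Put $x_{uj}=\gamma_{ij}/2+\alpha_{ij}Z_u^{(j)}$, where $i=G(u)$. These numbers can take arbitrary values, so the networks additive over $G$ form the set
\[
S_G=\big\{P\in\mathcal M:\ P_{uv}=x_{u,G(v)}+x_{v,G(u)}\text{ for all }u\ne v,\text{ for some }x\in\R^{n\times K}\big\}.
\]
This is a linear space of dimension at most $nK$. Different pairs of communities involve disjoint sets of entries of $x$, so fitting them separately is the same as minimizing $\|A-P\|_F$ over $S_G$. Hence $P_G=\Pi_GA$, where $\Pi_G$ is the orthogonal projection of $\mathcal M$ onto $S_G$. In particular, the error
\begin{equation}\label{e:affine}
\Delta_G:=P_G-P_*=\Pi_G\Xi+(\Pi_GP_*-P_*)
\end{equation}
is affine in $\Xi$. Also, since $P_*\in S_{G_*}$,
\begin{equation}\label{e:truth}
\|A-P_{G_*}\|_F\le\|A-P_*\|_F.
\end{equation}

\section{Concentration inequalities for Normal LSM}\label{s:conc}
We prove the two theorems in Appendix A of the arXiv version of \citet{LP}, with explicit constants.

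\subsection{Case with known $\smax^2$}
\begin{theorem}\label{T:main}
Let $A$ be a Normal LSM network. Fix $c\in(0,1)$, $C_1\ge1$, $C_2\ge0$ and $C_3\ge\max\{16,1/(3c)\}$, and set
\begin{equation}\label{e:pen}
\Pen(n,K)=6\smax^2\big(C_1nK+C_2K^2\log n\big)+\Big(6C_3+\frac2c\Big)\smax^2(\log n+n\log K).
\end{equation}
Let $\hat G$ minimize $\|A-P_G\|_F^2+\Pen(n,K(G))$ over all clusterings, and let $\hat P=P_{\hat G}$. Then, for every $t>0$,
\begin{equation}\label{e:main}
\Prob\Big(\|\hat P-P_*\|_F^2\le(1-c)^{-1}\Pen(n,K_*)+\frac{C_3}{c}\smax^2t\Big)\ge1-e^{-t}.
\end{equation}
\end{theorem}

\begin{proof}
Set
\begin{equation}\label{e:p}
a=\min\{c,1/2\},\qquad p(K)=6nK+\frac4a(\log n+n\log K).
\end{equation}
We claim that, with probability at least $1-e^{-t}$, every clustering $G$ satisfies
\begin{equation}\label{e:uniform}
R_G:=(1-a)\|\Delta_G\|_F^2+\|A-P_*\|_F^2-\|A-P_G\|_F^2\le\smax^2\Big(p(K(G))+\frac{4t}{a}\Big).
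\end{equation}
Since $A-P_G=\Xi-\Delta_G$, we have $R_G=2\langle\Xi,\Delta_G\rangle-a\|\Delta_G\|_F^2$. The claim is therefore trivial if $\smax=0$, and otherwise we rescale $A$ so that $\smax^2=1/2$. The numbers $\sqrt2\,\Xi_{uv}$, $u<v$, are the coordinates of $\Xi$ in an orthonormal basis of $\mathcal M$, and they now have variances at most 1. For a fixed $G$ with $K$ communities, (\ref{e:affine}) and Lemma \ref{L:gauss} below give
\[
\E e^{aR_G/2}\le(1-a)^{-nK}\le e^{3anK/2},
\]
where we used that $-\log(1-a)\le a\log4\le 3a/2$ on $[0,1/2]$, by convexity. By Markov's inequality, (\ref{e:uniform}) fails for this $G$ with probability at most
\[
e^{3anK/2}\,e^{-ap(K)/4-t}=\frac{e^{-t}}{nK^n}.
\]
There are at most $K^n$ clusterings for each $K=1,\dots,n$, so the claim follows.

Write $\hat K=K(\hat G)$. We have $\smax^2p(K)\le\Pen(n,K)$, because $C_1\ge1$ and $4/a=\max\{8,4/c\}\le6C_3+2/c$. So the definition of $\hat G$ and (\ref{e:truth}) give
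\[
\|A-\hat P\|_F^2+\smax^2p(\hat K)\le\|A-P_*\|_F^2+\Pen(n,K_*).
\]
Adding this to (\ref{e:uniform}) at $G=\hat G$ yields
\[
(1-a)\|\hat P-P_*\|_F^2\le\Pen(n,K_*)+\frac{4}{a}\smax^2t.
\]
Since $1-a\ge1-c$, $a(1-a)\ge c/4$ and $C_3\ge16$, we obtain (\ref{e:main}).
\end{proof}

The original statement takes $C_1$ and $C_2$ from a lemma on spectral norms, whose proof gives $C_1\ge12$ and $C_2>0$. Having fixed $c$, it asserts (\ref{e:main}) for some $C_3$, with $1-3e^{-t}$ on the right. Theorem \ref{T:main} contains that statement for every $c\in(0,1)$.

Our condition on $C_3$ depends on $c$ only when $c<1/48$, and the dependence comes from the symmetry of $\Xi$. Each error occurs twice in $\Xi$, so for $H\in\mathcal M$ of unit norm the variance of $\langle\Xi,H\rangle$ can be $2\smax^2$. The original proof uses $\smax^2$ at this point. With the factor 2 restored, it leads to $4/c$ in place of $2/c$ in (\ref{e:pen}). For that penalty, the proof above works with any $C_3\ge16$, for all $c$.

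The proof uses only that the penalty is at least $\smax^2p(K)$, so the term $K^2\log n$ can be omitted. For instance, take $c=1/2$ and note that $\log n+n\log K\le nK$. The penalty $14\smax^2nK$ then gives $\|\hat P-P_*\|_F^2\le\smax^2(28nK_*+16t)$ with probability at least $1-e^{-t}$.

\subsection{Case with unknown common variance}
When all edges share one unknown variance, it is estimated from the residuals, and the number of communities in the search is capped. The true number $K_*$ must respect the cap. This is implicit in \citet{LP}, whose proof begins by comparing the minimizer with $P_*$.

\begin{theorem}\label{T:unknown}
Let $A$ be a Normal LSM network with $\sigma_{uv}=\sigma>0$ for all $u\neq v$. Fix $c\in(0,1)$, $C_1\ge6$, $C_2\ge0$ and $C_3\ge\max\{8,4/c\}$, and define the penalty
\[
q(K)=4\big(C_1nK+C_2K^2\log n+C_3(\log n+n\log K)\big).
\]
Call $G$ admissible if $q(K(G))\le n(n-1)$, and suppose that $G_*$ is admissible. Let $\hat G$ minimize
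\[
\|A-P_G\|_F^2+\hat\sigma_G^2\,q(K(G)),\qquad\hat\sigma_G^2=\frac{\|A-P_G\|_F^2}{n(n-1)},
\]
over admissible clusterings, and let $\hat P=P_{\hat G}$. Then, with $C=2+\max\{8,4/c\}$, for all $t>0$ and $\epsilon\in[0,1/2)$,
\[
\Prob\Big(\|\hat P-P_*\|_F^2\le\frac{\sigma^2}{1-c}\big(Ct+(1+\epsilon)q(K_*)\big)\Big)\ge1-2e^{-t}-e^{-\frac3{32}\epsilon^2n(n-1)}.
\]
\end{theorem}

\begin{proof}
Write $\hat q=q(K(\hat G))$, $q_*=q(K_*)$ and $\|A-P_*\|_F^2=2\sigma^2X$, so that $X\sim\chi^2_m$. The definition of $\hat G$ and (\ref{e:truth}) give $\|A-\hat P\|_F^2(2m+\hat q)\le2\sigma^2X(2m+q_*)$. As $0\le\hat q\le2m$,
\[
\|A-\hat P\|_F^2-\|A-P_*\|_F^2\le2\sigma^2X\,\frac{q_*-\hat q}{2m+\hat q}\le\frac{\sigma^2X}{m}\Big(q_*-\frac{\hat q}2\Big).
\]
Take $a$ and $p$ as in (\ref{e:p}), so that $p\le q/4$. The claim (\ref{e:uniform}) does not depend on how $\hat G$ is chosen. It shows that, with probability at least $1-e^{-t}$,
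\begin{equation}\label{e:unknown}
\frac{1-a}{\sigma^2}\|\hat P-P_*\|_F^2\le\frac Xm\,q_*+\frac{\hat q}{2m}\Big(\frac m2-X\Big)+\frac{4t}a.
\end{equation}
Recall that $\E e^{\lambda X}=(1-2\lambda)^{-m/2}$ for $\lambda<1/2$. Markov's inequality with $\lambda=-1/2$ and with $\lambda=\epsilon/(2+2\epsilon)$ gives, respectively,
\begin{align*}
\Prob(m/2-X>2t)&\le(\sqrt e/2)^{m/2}e^{-t}\le e^{-t},\\
\Prob(X>(1+\epsilon)m)&\le e^{-m(\epsilon-\log(1+\epsilon))/2}\le e^{-3m\epsilon^2/16}.
\end{align*}
The last step holds because
\[
\epsilon-\log(1+\epsilon)=\epsilon^2\int_0^1\frac{s\,ds}{1+\epsilon s}\ge\epsilon^2\int_0^1\frac{s\,ds}{1+s/2}=\Big(2-4\log\frac32\Big)\epsilon^2\ge\frac38\epsilon^2.
\]
Outside these two events, the right side of (\ref{e:unknown}) is at most $(1+\epsilon)q_*+Ct$. The result follows from $1-a\ge1-c$ and $m=n(n-1)/2$.
\end{proof}

\subsection{Auxiliary result}
It remains to prove the moment bound used for (\ref{e:uniform}).

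\begin{lemma}\label{L:gauss}
Let $\xi\in\R^m$ have independent centered normal coordinates with variances at most 1. Let $\Delta=\Pi\xi+b$, where $\Pi$ is a fixed orthogonal projection of rank at most $d$ and $b\in\R^m$ is fixed. Then, for $0<a<1$,
\[
\E\exp\Big(a\langle\xi,\Delta\rangle-\frac{a^2}2\|\Delta\|^2\Big)\le(1-a)^{-d}.
\]
\end{lemma}

\begin{proof}
Write $\xi=Dg$, where $g$ is standard normal and $D$ is diagonal with entries in $[0,1]$. Put $h(x)=aD\Pi Dx+aDb$, so that $h(g)=aD\Delta$. Then $\langle g,h(g)\rangle=a\langle\xi,\Delta\rangle$ and $\|h(g)\|\le a\|\Delta\|$. The symmetric matrix $D\Pi D$ has eigenvalues in $[0,1]$, at most $d$ of which are nonzero. Completing the square and substituting $y=x-h(x)$, we find that the expectation is at most
\[
(2\pi)^{-m/2}\int_{\R^m}e^{-\|x-h(x)\|^2/2}\,dx=\frac1{\det(I-aD\Pi D)}\le(1-a)^{-d}.\qedhere
\]
\end{proof}

Equality holds, for every $b$, when all the variances equal 1 and $\Pi$ has rank $d$.

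\section{Conclusions}\label{s:concl}
The concentration inequality for the Normal LSM follows from a dimension count, one Gaussian integral and one union bound. The network structure enters only through the dimensions and the number of the spaces $S_G$, so the same proof applies to other block models with normal errors whose means are linear in their parameters once the clustering is fixed. The argument does use both linearity and normality. It does not cover the nonlinear sociability models of \citet{LP}, or the multiplicative model with binary edges studied by \citet{NRP}.

\begin{thebibliography}{99}

\bibitem[Bandeira and van Handel(2016)]{BvH}
Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \textit{Annals of Probability} 44, 2479--2506.

\bibitem[Baraud et~al.(2009)]{BGH}
Baraud, Y., Giraud, C. and Huet, S. (2009). Gaussian model selection with an unknown variance. \textit{Annals of Statistics} 37, 630--672.

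\bibitem[Barron and Cover(1991)]{BC}
Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation. \textit{IEEE Transactions on Information Theory} 37, 1034--1054.

\bibitem[Belitser and Nurushev(2019)]{BN}
Belitser, E. and Nurushev, N. (2019). General framework for projection structures. arXiv:1904.01003.

\bibitem[Bellec(2018)]{Bellec}
Bellec, P.~C. (2018). Optimal bounds for aggregation of affine estimators. \textit{Annals of Statistics} 46, 30--59. arXiv:1410.0346.

\bibitem[Birg\'e and Massart(2001)]{BM}
Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \textit{Journal of the European Mathematical Society} 3, 203--268.

\bibitem[Cameron and Martin(1945)]{CM}
Cameron, R.~H. and Martin, W.~T. (1945). Transformations of Wiener integrals under a general class of linear transformations. \textit{Transactions of the American Mathematical Society} 58, 184--219.

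\bibitem[Dai et~al.(2014)]{DRXZ}
Dai, D., Rigollet, P., Xia, L. and Zhang, T. (2014). Aggregation of affine estimators. \textit{Electronic Journal of Statistics} 8, 302--327. arXiv:1311.2799.

\bibitem[Giraud(2015)]{Giraud}
Giraud, C. (2015). \textit{Introduction to High-Dimensional Statistics}. CRC Press.

\bibitem[Hsu et~al.(2012)]{HKZ}
Hsu, D., Kakade, S.~M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \textit{Electronic Communications in Probability} 17, no.~52.

\bibitem[Leinwand and Pipiras(2022)]{LP}
Leinwand, B. and Pipiras, V. (2022). Block dense weighted networks with augmented degree correction. \textit{Network Science} 10, 301--321. arXiv:2105.12290.

\bibitem[Noroozi et~al.(2019)]{NRP}
Noroozi, M., Rimal, R. and Pensky, M. (2019). Estimation and clustering in popularity adjusted stochastic block model. arXiv:1902.00431.

\end{thebibliography}
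\end{document}
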